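# Tight Conditional Lower Bounds for Block Permanents and for Exact Stationary-State Statistics of a Binary Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoli and Panzeri expressed the stationary-state statistics of a binary neural network with quenched disorder through permanents of matrices made of constant blocks. We determine how far the exact evaluation of such permanents can be accelerated. Our lower bounds assume that there is no randomized $(2-\varepsilon)^V$-time satisfiability algorithm for CNF formulas with $V$ variables and up to $2^{V/\log^3V}$ clauses of unrestricted width.

Under this hypothesis, for every fixed $k\ge2$, the permanent of an $n\times n$ matrix with $k$ distinct columns and $O(\log n)$-bit entries requires time $n^{k-o(1)}$. This matches the known upper bound, so Barvinok's method for matrices of rank $k$ has the optimal exponent. For $r\times k$ blocks we give an algorithm with running time $\binom{r+k}{k}n^{O(1)}$, and the hypothesis excludes every smaller power of the binomial coefficient. It also implies that the exact mean bifurcation point of a state with one active neuron, and its exact occurrence probability regardless of the stimulus, require time $N^{2-o(1)}$ in networks of $N$ neurons with uniformly distributed weights and heterogeneous connection probabilities. This bound is attained too.

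**Keywords:** matrix permanent, block matrices, low rank, order statistics, binary neural network, quenched disorder, conditional lower bounds

## 1 Introduction

When the synapses of a network are drawn at random, the range of stimuli that keeps a firing pattern stationary is random as well. Fasoli and Panzeri [1] observed that, for binary neurons, the endpoints of this range are order statistics of independent but non-identically distributed variables. Their distributions can therefore be written as permanents of matrices with repeated columns [2].

To avoid the exponential cost of a general permanent, they derived a formula for $n\times n$ matrices made of $r\times k$ constant blocks (Eq. (21) of [1]; see also [3]). For fixed $r$ and $k$ it has $O(n^{(r-1)(k-1)})$ terms. Their application needs only $k\le2$, and their timing experiments show that the advantage of the formula fades as $r$ grows.

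Faster methods exist. Barvinok [4] reduced permanents of rank $k$ to products of linear forms in $k$ variables, which take $n^{k+o(1)}$ bit operations to expand. Recurrences for hypergeometric functions [5, 6] are effective when both $r$ and $k$ are small. However, for fixed $k$ and small entries, the input and the output have only $O(n\log n)$ bits. Even for $k=2$, their size leaves room for a near-linear algorithm.

We show that the exponent $k$ cannot be lowered, under the following assumption. Logarithms are in base 2. Call a formula in conjunctive normal form (CNF) *admissible* if it has $V$ variables and at most $2^{V/\log^3V}$ clauses, of any width.

**CNF hypothesis.** *For no $\varepsilon>0$ can a randomized algorithm decide the satisfiability of admissible formulas in time $O(2^{(1-\varepsilon)V})$.*

This is implied by the familiar conjecture that exhaustive search has the optimal exponent on CNF formulas of polynomial size. Unrestricted width matters. The Exponential Time Hypothesis and its strong form, which concern bounded width, were reported refuted in October 2026 (see [7, 8]). We use neither, and we know of no algorithm that contradicts the hypothesis above.

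The proof splits the variables of a formula into $k$ groups and turns each clause into a family of parallel hyperplanes. A matrix with $k$ distinct columns supplies only $k-1$ polynomial variables, which is one too few. The remaining group is encoded in the choice of a *prime modulus*. We compute one permanent over the integers, and each of its residues tests a different assignment of that group.

**Paper Outline:** Sec. (2) defines the problems, derives the upper bounds and constructs the reduction. Sec. (3) proves the lower bounds for permanents and for the network statistics. Sec. (4) discusses previous work, limitations and open questions.

## 2 Materials and Methods

### 2.1 The Network Model and Its Permanents

The model of [1] has $N$ neurons with rates $\nu_i\in\{0,1\}$ and thresholds $\theta_i$. The couplings $J_{i,j}$ are independent. Each equals a random weight $W_{i,j}$ with probability $\mathcal P_{i,j}$, and is zero otherwise. Under a common stimulus $I$, neuron $i$ fires at the next step exactly when
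$$I\ge\mathcal I_i:=\theta_i-\sum_jJ_{i,j}\nu_j .$$
The state $\boldsymbol\nu$ is therefore stationary for $\Lambda\le I<\Xi$, where
$$\Lambda=\max_{i:\nu_i=1}\mathcal I_i,\qquad \Xi=\min_{i:\nu_i=0}\mathcal I_i$$
are its bifurcation points. The means $\langle\Lambda\rangle$ and $\langle\Xi\rangle$ define the mean multistability diagram. The occurrence probability of $\boldsymbol\nu$ regardless of the stimulus is $\Pr(\Lambda<\Xi)$.

If $n$ neurons are silent, Eq. (15) of [1] gives the distribution function of $\Xi$ as
$$F_\Xi(x)=\sum_{j=1}^n\frac{\Pi_j(x)}{j!\,(n-j)!}.\tag{1}$$
Here $\Pi_j(x)$ is the permanent of the matrix whose row for the silent neuron $i$ contains $j$ copies of $F_{\mathcal I_i}(x)$, followed by $n-j$ copies of $1-F_{\mathcal I_i}(x)$.

In general, a block matrix $\mathcal B$ is specified by an $r\times k$ matrix $B$ and positive integers $X_0,\dots,X_{r-1}$ and $Y_0,\dots,Y_{k-1}$, each list summing to $n$. Block $(\lambda,\mu)$ has size $X_\lambda\times Y_\mu$ and constant value $B_{\lambda,\mu}$. The input to an algorithm is always the triple $(B,X,Y)$. Our $n,r,k$ are the $\mathscr N,\mathfrak X,\mathfrak Y$ of [1].

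Write $Y!=\prod_\mu Y_\mu!$, and let $[x^Y]$ denote extraction of the coefficient of $\prod_\mu x_\mu^{Y_\mu}$. Grouping permutations by the block column assigned to each row gives
$$\operatorname{per}(\mathcal B)=Y!\,[x^Y]\prod_\lambda\Big(\sum_\mu B_{\lambda,\mu}x_\mu\Big)^{X_\lambda}.\tag{2}$$

### 2.2 The Model of Computation

We use a random-access machine with logarithmic word length, and $\tilde O$ hides powers of $\log n$. A randomized algorithm must return the exact answer with probability at least $2/3$. Rational answers are returned as fractions. A number is *short* if it is an integer or a fraction with $O(\log n)$ bits.

We use the following standard facts [10, Chs. 8–10]. Integer multiplication and division, the product of a list of integers, the reduction of one integer by a list of moduli, and Chinese remaindering all take time quasi-linear in the total bit length. Integer polynomials in a fixed number of variables can be multiplied in time quasi-linear in the dense size of the product.

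### 2.3 Upper Bounds

The first lemma is Barvinok's method [4], implemented with fast arithmetic.

**Lemma 1.** *Fix $k\ge2$. The permanent of a block matrix with $k$ block columns and short integer entries can be computed in time $\tilde O(n^k)$. Its residue modulo a short prime can be computed in time $\tilde O(n^{k-1})$. The same bounds hold for $\operatorname{per}(B_1B_2^{\mathsf T})$, given $n\times k$ matrices $B_1,B_2$ of short integers.*

*Proof.* Set $x_0=1$ in Eq. (2) and multiply the $n$ factors along a balanced binary tree. A product of $d$ factors has at most $(d+1)^{k-1}$ coefficients, of $O(d\log n)$ bits each. The corresponding level of the tree costs $\tilde O((n/d)d^k)$. Modulo a short prime, it costs $\tilde O((n/d)d^{k-1})$.

For the last claim, let $f$ and $g$ be the products of the linear forms given by the rows of $B_1$ and of $B_2$. Expand both and use the identity $\operatorname{per}(B_1B_2^{\mathsf T})=\sum_\alpha\alpha!\,f_\alpha g_\alpha$ [4]. ∎

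The second lemma uses recurrences in the block sizes, an idea due to [5, 6]. We update each stored value through a small linear system, which makes the cost linear in the number of stored values.

**Lemma 2.** *The permanent of a matrix with $r\times k$ blocks and short integer entries can be computed in time $\binom{r+k}{k}n^{O(1)}$. The exponent of $n$ does not depend on $r$ or $k$.*

*Proof.* For $x\in\mathbb Z^r$ and $y\in\mathbb Z^k$, let
$$Z(x,y)=\sum_s\prod_{\lambda,\mu}\frac{B_{\lambda,\mu}^{s_{\lambda,\mu}}}{s_{\lambda,\mu}!},$$
where $s$ runs over the non-negative integer matrices with row sums $x$ and column sums $y$. An empty sum is zero. Expanding Eq. (2) gives $\operatorname{per}(\mathcal B)=X!\,Y!\,Z(X,Y)$, which is the formula of [1]. Inserting $x_\lambda=\sum_\mu s_{\lambda,\mu}$ or $y_\mu=\sum_\lambda s_{\lambda,\mu}$ into the sum yields
$$\begin{aligned}x_\lambda Z(x,y)&=\sum_\mu B_{\lambda,\mu}Z(x-e_\lambda,y-e_\mu),\\ y_\mu Z(x,y)&=\sum_\lambda B_{\lambda,\mu}Z(x-e_\lambda,y-e_\mu),\end{aligned}\tag{3}$$
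where $e_\lambda,e_\mu$ are unit vectors.

Write $|x|$ for the sum of the coordinates and $1_S$ for an indicator vector. For $x,y\ge0$, the *window* at $(x,y)$ is the list of values
$$Z(x-1_S,\,y-1_T),\qquad |S|-|T|=|x|-|y| .$$
It has $\binom{r+k}{k}$ entries if $|x|=|y|$, and $\binom{r+k}{k+1}\le r\binom{r+k}{k}$ entries if $|x|=|y|+1$. At $(0,0)$ its only non-zero entry is $Z(0,0)=1$. We move to $(X,Y)$ in $2n$ steps, increasing a coordinate of $x$ and a coordinate of $y$ in turn. Assume first that all square minors of $B$ are non-zero.

*Increasing $x_\lambda$.* We need $Z(x+e_\lambda-1_S,y-1_T)$ with $|S|=|T|+1$. If $\lambda\in S$, this is an old entry. Otherwise put $v_\mu=Z(x-1_S,y-1_T-e_\mu)$. For $\mu\notin T$, the value $v_\mu$ is an old entry. For $\lambda'\in S$, Eq. (3) gives
$$(Bv)_{\lambda'}=x_{\lambda'}Z(x-1_{S\setminus\{\lambda'\}},\,y-1_T),$$
whose right side is known. Any $|T|$ of these equations determine the remaining coordinates of $v$. The required value is $(Bv)_\lambda/(x_\lambda+1)$.

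*Increasing $y_\mu$.* We need $Z(x-1_S,y+e_\mu-1_T)$ with $|S|=|T|$. If $\mu\in T$, this is an old entry. Otherwise put $v_\lambda=Z(x-1_S-e_\lambda,y-1_T)$, which is known for $\lambda\notin S$. The $|T|$ equations
$$(B^{\mathsf T}v)_{\mu'}=y_{\mu'}Z(x-1_S,\,y-1_{T\setminus\{\mu'\}}),\qquad\mu'\in T,$$
determine the other $|S|$ coordinates. The required value is $(B^{\mathsf T}v)_\mu/(y_\mu+1)$.

All stored values have polynomial bit length, because $x!\,Z(x,y)$ is a coefficient of a product of at most $n$ linear forms. Since $r,k\le n$, each update takes time $n^{O(1)}$.

For general $B$, apply the procedure to $B+tC$, where $C_{\lambda,\mu}=(\lambda+1)^\mu$ and $t=2^{n^3}$. The minors of $C$ are generalized Vandermonde determinants with distinct positive nodes, so they are non-zero. Each minor of $B+tC$ is thus a non-zero integer polynomial in $t$, with coefficients of size $2^{O(n^2\log n)}$. For large $n$ it does not vanish at our value of $t$. Bit lengths remain polynomial. The computed permanent is congruent to $\operatorname{per}(\mathcal B)$ modulo $t$, and this determines $\operatorname{per}(\mathcal B)$ because $|\operatorname{per}(\mathcal B)|<t/2$. ∎

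### 2.4 From Clauses to Hyperplanes

From now on $k\ge2$ is fixed and $V$ is large. Set
$$m=\lfloor2^{V/\log^3V}\rfloor,\qquad w=\lceil V/\log^2V\rceil,\qquad s=\lceil2\log V\rceil,\qquad g=\lceil V/(ks)\rceil,$$
$$L=2^{(s+1)g},\qquad D=2^{(s+1)w},\qquad K=2kmDL .$$
Then $m$ and $D$ are $2^{o(V)}$, while $L$ and $K$ are $2^{V/k+o(V)}$. We will also use $2L\le K/4$ and $D\le K/4$.

We begin with Schuler's width reduction [11].

**Lemma 3.** *In time $2^{o(V)}$, an admissible formula can be converted into $2^{o(V)}$ formulas on the same variables, each with at most $m$ clauses of width at most $w$. The original formula is satisfiable if and only if one of the new formulas is.*

*Proof.* Remove tautologies and repeated literals. While some clause has more than $w$ literals, choose $w$ of them and branch. In the first branch, replace the clause by the disjunction of the chosen literals. In the second, set them all to false and simplify. The formula is satisfiable exactly when one of the two branches is.

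Along any path there are at most $m$ branches of the first kind and at most $V/w$ of the second. A leaf is determined by the positions of the latter. Hence there are at most $(m+V+1)^{V/w}=2^{O(V/\log V)}$ leaves. ∎

The next step combines two classical devices: splitting the variables into groups [12], and encoding truth values by residues modulo primes [13].

**Lemma 4.** *Given a formula with $V$ variables and at most $m$ clauses of width at most $w$, one can construct the following in time $2^{V/k+o(V)}$:*

- *sets of integers $U_0,\dots,U_{k-1}\subseteq(L,2L]$;*
- *a list of at most $K$ equations $a_0u_0+\dots+a_{k-1}u_{k-1}=v$, with integers $1\le a_j\le D$ and $1\le v\le K$.*

*The formula is satisfiable if and only if some point of $U_0\times\dots\times U_{k-1}$ satisfies none of the equations. If $k=2$, all the coefficients $a_1$ divide one known integer $Q_0\le L$.*

We call a point of $U_0\times\dots\times U_{k-1}$ *free* if it satisfies none of the equations.

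*Proof.* After adding unused variables, divide the variables into $k$ groups, each consisting of $g$ cells of $s$ variables. Assign distinct primes in $(2^s,2^{s+1})$ to the $kg$ cells. There are enough of them, since $2^s\ge V^2$. Let $Q_j\le L$ be the product of the primes of group $j$.

Encode an assignment of group $j$ by the unique integer $u_j\in(L,L+Q_j]$ whose residue modulo the prime of each cell is the $s$-bit number stored in that cell. Let $U_j$ be the set of these codes.

Consider a clause. Let $q_j$ be the product of the primes of the cells of group $j$ that the clause meets, and put
$$a_j=\prod_{i\ne j}q_i\le D .$$
If $\pi$ is a prime factor of $q_j$, then $\pi$ divides $a_i$ for every $i\neq j$, and $a_j$ is invertible modulo $\pi$. Therefore
$$u_j\equiv a_j^{-1}\,(a\cdot u)\pmod\pi .\tag{4}$$
Thus the single integer $a\cdot u\in[1,2kDL]$ determines every variable of the clause.

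For each $v\in[1,2kDL]$, decode the cells met by the clause through Eq. (4), with $v$ in place of $a\cdot u$. If all the residues are below $2^s$ and the decoded values falsify the clause, add the equation $a\cdot u=v$ to the list. An assignment falsifies the clause exactly when its code satisfies one of these equations. All the clauses together contribute at most $K$ equations.

For $k=2$ we have $a_1=q_0$, which divides $Q_0$. ∎

### 2.5 From Hyperplanes to a Single Integer

We will detect free points through a weighted sum in a finite field. To prevent cancellation we first isolate a point, in the spirit of [14].

Let $h=1+\log L$. Independently for $j=1,\dots,k-1$, choose $t_j$ uniformly in $\{1,\dots,h\}$, and form $U_j'$ by keeping each element of $U_j$ independently with probability $2^{-t_j}$. Write $U'=U_1'\times\dots\times U_{k-1}'$. The set $U_0$ is left unchanged.

**Lemma 5.** *For every non-empty $S\subseteq U_1\times\dots\times U_{k-1}$, we have $\Pr(|S\cap U'|=1)\ge(8h)^{1-k}$.*

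*Proof.* Let $\sigma\le L$ be the size of the projection of $S$ on its first coordinate. With probability $1/h$ we have $t_1=\lceil\log\sigma\rceil+1$, and then $1/4<\sigma2^{-t_1}\le1/2$. In that case exactly one element of the projection survives with probability
$$\sigma2^{-t_1}(1-2^{-t_1})^{\sigma-1}\ge\tfrac14\cdot\tfrac12 .$$
Condition on the survivor, and repeat the argument on its fiber with the next coordinate. ∎

Independently of $U'$, choose an integer $M$ uniformly in $[2K,4K)$. Define the polynomial
$$G(x_1,\dots,x_{k-1})=\prod_{j=1}^{k-1}\ \prod_{\substack{1\le v\le M+2L\\ v\notin U_j'}}(x_j+v)\ \cdot\prod_{(a,v)}\Big(\sum_{j=1}^{k-1}a_jx_j+a_0M+v\Big),\tag{5}$$
where the last product runs over the equations of Lemma 4.

The number $n$ of linear factors satisfies
$$(k-1)(M+L)\le n=O(K).$$
Their coefficients are non-negative integers bounded by $DM+K\le M^2\le n^2$. The degree of $G$ in each variable is at most
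$$M+2L+K<2M.\tag{6}$$
We attach to $G$ the numbers
$$A=[x_1^M\cdots x_{k-1}^M]\,G,\qquad\text{and, when }k=2,\qquad A'=(2M)!\int_0^1G(x)\,dx .$$
Both are integers with $O(n\log n)$ bits. For $A'$, integrality follows from Eq. (6).

The next lemma is the core of the reduction. Note that $A$ and $A'$ do not depend on $y$.

**Lemma 6.** *Let $y\in U_0$, and suppose that $p=M+y$ is prime. Let $S_y$ be the set of $u\in U'$ such that $(y,u)$ is free. If $S_y$ is empty, then $p\mid A$. If $|S_y|=1$, then $p\nmid A$. When $k=2$, both statements also hold for $A'$.*

*Proof.* Since $L<y\le2L$, we have
$$M<p-1,\qquad p\le M+2L<2M.\tag{7}$$

We first show that, for $u\in\{1,\dots,p\}^{k-1}$,
$$G(-u)\not\equiv0\pmod p\quad\Longleftrightarrow\quad u\in S_y.\tag{8}$$
The integers $1,\dots,M+2L$ cover every residue modulo $p$. The only residues covered twice are $1,\dots,2L-y$. These are smaller than $L$, so they do not belong to $U_j'$. Hence the factors $x_j+v$ in Eq. (5) are all non-zero modulo $p$ at $x_j=-u_j$ exactly when $u_j\in U_j'$.

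Now let $u\in U'$. Since $M\equiv-y\pmod p$, the factor of the equation $(a,v)$ at $x=-u$ is congruent to
$$v-\Big(a_0y+\sum_{j\ge1}a_ju_j\Big).$$
This is the difference of two integers in $[1,K]$, and $K<p$. It therefore vanishes modulo $p$ exactly when $(y,u)$ satisfies the equation. This proves Eq. (8).

Next we use the power sums familiar from the Chevalley–Warning theorem: $\sum_{x\in\mathbb F_p^*}x^i$ equals $-1$ if $p-1$ divides $i$, and $0$ otherwise. By Eq. (7), the only integer $i\in[0,2M)$ with $i\equiv M\pmod{p-1}$ is $M$. By Eqs. (6) and (8), in $\mathbb F_p$ we get
$$(-1)^{k-1}A=\sum_{x\in(\mathbb F_p^*)^{k-1}}G(x)\prod_jx_j^{-M}=\sum_{u\in S_y}G(-u)\prod_j(-u_j)^{-M}.$$
Here $0<u_j\le2L<p$ for $u\in S_y$, so every term of the last sum is defined and non-zero. This proves both claims about $A$.

Finally, let $k=2$ and write $G=\sum_{i<2M}c_ix^i$. By Eq. (7), $p<2M<2p$, so $p$ divides $(2M)!$ exactly once. Consequently
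$$A'=\sum_{i<2M}c_i\frac{(2M)!}{i+1}\equiv c_{p-1}\frac{(2M)!}{p}\pmod p,$$
and $(2M)!/p$ is invertible modulo $p$. Since $\deg G<2(p-1)$, the power sums give, in $\mathbb F_p$,
$$-c_{p-1}=\sum_{x\in\mathbb F_p}G(x)=\sum_{u\in S_y}G(-u).$$
The claims about $A'$ follow. ∎

## 3 Results

Our main result is an unconditional reduction. The CNF hypothesis enters only in its last sentence.

**Theorem 1.** *Fix $k\ge2$ and $c\ge1$. Suppose that a randomized algorithm computes in time $O(n^c)$ the permanent of every $n\times n$ block matrix with $k$ block columns and entries in $\{0,\dots,n^2\}$. Then the satisfiability of admissible formulas can be decided in randomized time $2^{(c/k+o(1))V}$. Under the CNF hypothesis, therefore, $c\ge k$.*

*Proof.* Apply Lemma 3, and then Lemma 4 to each resulting formula. For each of these formulas, perform $V^{k+1}$ independent trials of the following kind.

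1. Draw $U'$ and $M$, and list the $n$ linear factors in Eq. (5), without expanding their product.
2. Form the $n\times k$ matrix $B$ whose rows are the coefficients of these factors, with the constant terms in column $0$. Set $X_\lambda=1$ for all $\lambda$, $Y_1=\dots=Y_{k-1}=M$, and $Y_0=n-(k-1)M>0$.
3. Compute $\operatorname{per}(\mathcal B)$ and divide it by $Y!$. By Eq. (2), the result is $A$.
4. Find the primes in $M+U_0$ with a sieve, and reduce $A$ modulo all of them. Accept if some residue is non-zero.

Reject if no trial accepts.

By repeating each permanent computation $O(V)$ times and taking the majority answer, we reduce its error probability to $2^{-V}$. There are $2^{o(V)}$ such computations, so all of them are correct with probability $1-o(1)$. It thus suffices to analyze the procedure with exact values.

If the original formula is unsatisfiable, there are no free points. By Lemma 6 every residue in step 4 is zero, and we reject.

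If it is satisfiable, one of the formulas of Lemma 3 has a free point. Fix one, and let $y\in U_0$ be its coordinate of index $0$. The integer $M+y$ is uniform on an interval of length $2K$ that contains $[3K,4K)$. By the prime number theorem, it is prime with probability $\Omega(1/V)$. Independently, Lemma 5 gives $|S_y|=1$ with probability $\Omega(V^{1-k})$. When both events occur, the trial accepts by Lemma 6. Each trial for this formula thus accepts with probability $\Omega(V^{-k})$, and some trial accepts with probability $1-o(1)$.

In step 4, the integer $A$ and the list of primes both have $O(n\log n)$ bits. By SubSec. (2.2), a trial costs $\tilde O(n)$ apart from the permanent. Since $n\le2^{V/k+o(V)}$, the total time is $2^{(c/k+o(1))V}$. ∎

The proof uses the permanent only to obtain $A$. Its conclusion therefore holds for any method that computes $A$ from the factors of $G$ in time $\tilde O(n^c)$. For $k=2$, Lemma 6 allows us to use $A'$ instead.

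**Corollary 2.** *Fix $k\ge2$. For short input numbers, each problem below can be solved exactly in time $\tilde O(n^E)$. Under the CNF hypothesis, none can be solved in randomized time $O(n^{E-\varepsilon})$ for any $\varepsilon>0$.*

| | Problem | $E$ |
|---|---|---|
| (a) | Permanent of an integer block matrix with $k$ block columns | $k$ |
| (b) | $\operatorname{per}(B_1B_2^{\mathsf T})$, given integer $n\times k$ matrices $B_1,B_2$ | $k$ |
| (c) | One elementary symmetric polynomial, of given degree, of $n$ positive integers | $2$ |
| (d) | Joint distribution function of $k-1$ given order statistics of $n$ independent variables at $z_1<\dots<z_{k-1}$, given the $n$ marginal distribution functions at these points | $k$ |
| (e) | Problem (a) modulo a given prime $p\in(n,n^2)$, for $k\ge3$ | $k-1$ |

*Proof.* The upper bounds follow from Lemma 1 and its proof. In (c) and (d), after clearing denominators, the answer is a sum of coefficients of a product of $n$ linear forms. For the lower bounds we may assume $\varepsilon<1$.

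(a) This is Theorem 1.

(b) The matrix in Theorem 1 equals $BB_2^{\mathsf T}$, where the zero-one matrix $B_2$ records the block to which each column belongs.

(c) Take $k=2$ and write $G=\prod_i(\beta_ix+\gamma_i)$. By Lemma 4, every $\beta_i$ divides $Q_0$. The numbers $\gamma_iQ_0/\beta_i$ are thus positive integers bounded by $n^3$. Their elementary symmetric polynomial of degree $n-M$ equals $A\,Q_0^{n-M}/\prod_i\beta_i$, from which $A$ is recovered in time $\tilde O(n)$.

(d) Divide each row of $B$ by its sum, and regard it as the law of a variable with values in $\{1,\dots,k\}$. Column $0$ corresponds to the value $k$. Let $C_j$ be the number of variables that are at most $j$. Then
$$\frac{A}{G(1,\dots,1)}=\Pr(C_j=jM\text{ for all }j<k).$$
By inclusion–exclusion, this is a signed sum of the $2^{k-1}$ probabilities
$$\Pr(C_j\ge jM+\delta_j\text{ for all }j<k),\qquad\delta\in\{0,1\}^{k-1}.$$
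Each is an instance of (d), for the order statistics of ranks $jM+\delta_j$ at the points $z_j=j$.

(e) The permanents in Theorem 1 lie in $[0,n^{3n}]$. They are determined by their residues modulo $3n+1$ primes in $(n,n^2)$. After majority voting and Chinese remaindering, an $O(n^{k-1-\varepsilon})$ algorithm for (e) would compute them in time $\tilde O(n^{k-\varepsilon})$. ∎

The next result concerns the dependence on the number of blocks, which is what limits the formula of [1].

**Theorem 3.** *Permanents of matrices with $r\times k$ constant blocks and short integer entries can be computed in time $\binom{r+k}{k}n^{O(1)}$. Under the CNF hypothesis, there are no constants $\varepsilon\in(0,1)$ and $C$ for which they can be computed, for all $r$ and $k$, in randomized time $O\big(\binom{r+k}{k}^{1-\varepsilon}n^C\big)$.*

*Proof.* The upper bound is Lemma 2. Since $r\le n$, the faster algorithm would take time $O(n^{(1-\varepsilon)k+C})$ for each fixed $k$. For $k\ge\max\{2,(C+1)/\varepsilon\}$ this is $O(n^{k-1})$, contradicting Theorem 1. ∎

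These bounds do not by themselves show that the network statistics are costly, because a different derivation might avoid the permanents. This does happen for distribution functions. For the two statistics that involve an integral over the stimulus, the quadratic cost remains.

**Theorem 4.** *Consider networks of $N=n+1$ neurons with one common stimulus, zero thresholds, weights $W_{i,j}$ uniform on $[0,1]$, and short rational connection probabilities. Let $\boldsymbol\nu=10\cdots0$, so that the relevant input is the column $(\mathcal P_{i,0})_i$.*

*(a) The value $F_\Xi(x)$, and the probability that $\boldsymbol\nu$ is stationary for the stimulus $x$, can be computed exactly in time $\tilde O(N)$ for short $x$.*

*(b) Each of the following can be computed exactly in time $\tilde O(N^2)$:*

- *the mean bifurcation point $\langle\Xi\rangle$;*
- *the occurrence probability $\Pr(\Lambda<\Xi)$;*
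- *one permanent $\Pi_j(x)$ in Eq. (1), for given $j$ and short $x$.*

*Under the CNF hypothesis, none of these three can be computed in randomized time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* For this state, $\Lambda=-J_{0,0}$ and $\Xi=-\max_{i\ge1}J_{i,0}$. On $[0,1]$, the maximum has distribution function
$$H(x)=\prod_{i=1}^n\big(1-\mathcal P_{i,0}+\mathcal P_{i,0}\,x\big).$$

For $-1\le x<0$ we have $F_\Xi(x)=1-H(-x)$, and $\boldsymbol\nu$ is stationary with probability $\mathcal P_{0,0}(1+x)H(-x)$. Outside this interval, $F_\Xi$ is $0$ on the left and $1$ on the right, and the probability is $0$. The number $H(-x)$ is a product of $n$ short fractions, which proves (a).

For (b), we have
$$\langle\Xi\rangle=\int_0^1H(x)\,dx-1,\qquad\Pr(\Lambda<\Xi)=\mathcal P_{0,0}\int_0^1H(x)\,dx.\tag{9}$$
Clear the denominators of $H$, expand it as in Lemma 1, and integrate term by term over the common denominator $N!$. This takes time $\tilde O(N^2)$. Lemma 1 gives the same bound for $\Pi_j(x)$.

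For the lower bounds, take $k=2$ in Eq. (5) and write $G=\prod_{i=1}^n(\beta_ix+\gamma_i)$. Since $D\le M$, every factor satisfies $1\le\beta_i\le\gamma_i\le n^2$. Choose
$$\mathcal P_{0,0}=1,\qquad\mathcal P_{i,0}=\frac{\beta_i}{\beta_i+\gamma_i}\quad(i\ge1).$$
Then $H=G/G(1)$, and Eq. (9) gives
$$A'=(2M)!\,G(1)\,\big(1+\langle\Xi\rangle\big)=(2M)!\,G(1)\,\Pr(\Lambda<\Xi).$$
Alternatively, choose $\mathcal P_{i,0}=2\beta_i/(\beta_i+\gamma_i)$. Then $F_{\mathcal I_i}(-1/2)=\beta_i/(\beta_i+\gamma_i)$, and Eq. (2) gives
$$A=\frac{G(1)\,\Pi_M(-1/2)}{M!\,(n-M)!}.$$

The factorials and $G(1)$ take time $\tilde O(n)$. For $0<\varepsilon<1$, an $O(N^{2-\varepsilon})$ algorithm for any of the three quantities would thus compute $A$ or $A'$ in time $\tilde O(n^{2-\varepsilon})$. The proof of Theorem 1 would then decide admissible formulas in time $2^{(1-\varepsilon/2+o(1))V}$. ∎

## 4 Discussion

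Under the CNF hypothesis, the cost of the block permanents of [1] has exponent exactly $k$ in the matrix size when the rows are unrestricted. Up to a fixed polynomial in $n$, it has exponent exactly $1$ in $\binom{r+k}{k}$. The first obstruction is already present for the two block columns that occur in the neural application.

Theorem 4 also separates quantities that look alike in [1]. The whole sum in Eq. (1) takes near-linear time, while a single term of it, or its integral over the stimulus, conditionally requires quadratic time.

### 4.1 Progress with Respect to Previous Work

The closest earlier results are algorithms. Glueck et al. [3] and Fasoli and Panzeri [1] sum over tables with prescribed margins, and Barvinok [4] treats every fixed rank in polynomial time. Corollary 2 shows that his method, with fast arithmetic, has the optimal exponent under our hypothesis.

The recurrences of Goto and Matsumoto [5] act on vectors of length $R=\binom{r+k-2}{k-1}$, which is within a factor $(r+k)^2$ of $\binom{r+k}{k}$. In the analysis of Tachibana et al. [6], a recurrence costs $O(R^\omega)$ operations to construct, where $\omega$ is the exponent of matrix multiplication, and $O(R^2)$ to apply. Theorem 3 makes the dependence on $R$ linear and shows that this is conditionally optimal.

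Earlier hardness results address other regimes. They include general matrices [15, 16], structural parameters of the underlying graph [17], and the approximation of positive semidefinite permanents of polynomially growing rank [18]. We know of no previous tight bound for a fixed rank or a fixed number of distinct columns, beyond the trivial case $k=1$.

The link between polynomial coefficients and sums over $\mathbb F_p$, and the simultaneous treatment of many primes, are well known in point counting [19]. Here they serve a lower bound, through the congruence $M\equiv-y\pmod{M+y}$, which makes the modulus act as an additional variable.

### 4.2 Limitations of Our Approach

The lower bounds are conditional, and the reduction is randomized. Kundu et al. [9] list, among the hypotheses not known to be ruled out, the absence of a $(2-\varepsilon)^V|F|^{O(1)}$ algorithm for all CNF formulas $F$. Our hypothesis is formally stronger, because it restricts the number of clauses. The restriction arises because Lemma 4 spends about $2\log V$ bits to read one variable. Should our hypothesis fail, Theorem 1 still applies: if admissible formulas require time $2^{(\delta-o(1))V}$, then block permanents require time $n^{\delta k-o(1)}$.

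The bounds concern exact values in the worst case. They do not exclude fast evaluation to a fixed number of digits. Our construction also uses many different rows, so it gives no lower bound for networks with a fixed number of homogeneous populations.

### 4.3 Future Directions

For fixed $k$ and $r=n^\gamma$ with $0<\gamma<1$, we have not determined the optimal exponent, even when $k=2$. It would also be useful to have a deterministic reduction, and one that handles $2^{\delta V}$ clauses for a small constant $\delta>0$. The latter would let our lower bounds rest on the randomized form of the hypothesis in [9].

## References

[1] D. Fasoli and S. Panzeri. Stationary-state statistics of a binary neural network model with quenched disorder. arXiv:1811.12153, 2018; *Entropy* 21:630, 2019. Equation numbers refer to the arXiv version.

[2] R. B. Bapat and M. I. Beg. Order statistics for nonidentically distributed variables and permanents. *Sankhyā A* 51:79–93, 1989.

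[3] D. H. Glueck, A. Karimpour-Fard, J. Mandel, L. Hunter and K. E. Muller. Fast computation by block permanents of cumulative distribution functions of order statistics from several populations. arXiv:0705.3851.

[4] A. I. Barvinok. Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.* 21:65–84, 1996.

[5] Y. Goto and K. Matsumoto. Pfaffian equations and contiguity relations of the hypergeometric function of type $(k+1,k+n+2)$ and their applications. *Funkcial. Ekvac.* 61, 2018.

[6] Y. Tachibana, Y. Goto, T. Koyama and N. Takayama. Holonomic gradient method for two way contingency tables. arXiv:1803.04170.

[7] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.

[8] A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

[9] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.

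[10] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[11] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms* 54:40–44, 2005.

[12] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *Proc. SODA*, 2010.

[13] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *Proc. STOC*, 1973.

[14] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47:85–93, 1986.

[15] L. G. Valiant. The complexity of computing the permanent. *Theoret. Comput. Sci.* 8:189–201, 1979.

[16] H. Dell, T. Husfeldt, D. Marx, N. Taslaman and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. arXiv:1206.1775.

[17] R. Curticapean and M. Xia. Parameterizing the permanent: genus, apices, minors, evaluation mod $2^k$. arXiv:1511.02321.

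[18] A. Meiburg. Inapproximability of positive semidefinite permanents and quantum state tomography. arXiv:2111.03142.

[19] D. Harvey. Counting points on hyperelliptic curves in average polynomial time. *Ann. of Math.* 179:783–803, 2014.
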